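\documentclass[12pt]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[left=3cm, right=3cm, bottom=3cm]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\E}{\mathrm{H}}
\newcommand{\J}{\mathrm{J}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[$H^1$ stability for LSI]{A short proof of $H^1$ stability for LSI under moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Indrei's theorem on $H^1$ stability for the Gaussian logarithmic Sobolev inequality is deduced from the inequality itself, without any $L^2$ stability result. For normalized and centered functions with a fourth moment bound, the constant is explicit and depends only on that bound. The exponent is optimal whenever the bound exceeds the Gaussian fourth moment.
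\end{abstract}
\maketitle

\section{Introduction}

Let $d\nu=e^{-\pi|x|^2}dx$ on $\R^n$. For a real-valued $u\in H^1(\nu)$, the logarithmic Sobolev inequality (LSI) of Gross \cite{Gross} asserts that
$$
\delta_*(u):=\frac1\pi\int|\nabla u|^2d\nu-\int u^2\ln\Big(\frac{u^2}{\|u\|_{L^2(\nu)}^2}\Big)d\nu\ \ge\ 0.
$$
Dolbeault, Esteban, Figalli, Frank, and Loss \cite{DEFFL} found $\kappa>0$, independent of $n$, such that
\begin{equation}\label{L2}
\pi\delta_*(u)\ge\kappa\inf_{a\in\R^n,\,c\in\R}\int|u-ce^{a\cdot x}|^2d\nu.
\end{equation}
Brigati, Dolbeault, and Simonov \cite{BDS1} asked about stronger norms, and Indrei answered with the theorem below \cite[Theorem 1.1]{Indrei}. His proof of its quantitative part rests on \eqref{L2}. We prove the whole theorem using only the LSI and calculus.

Call $u$ \emph{normalized} if $\int u^2d\nu=1$ and \emph{centered} if $\int xu^2d\nu=0$. Write
$$
m_q(u)=\int|x|^qu^2d\nu,\qquad \|u\|_{H^1(\nu)}^2=\int\big(u^2+|\nabla u|^2\big)d\nu.
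$$

\begin{theorem}\label{main}
\noindent 1. Suppose $u_k\in H^1(\nu)$ are normalized and $\delta_*(u_k)\to0$. Then
$$
|u_k|\to1\ \text{ in }H^1(\nu)\qquad\Longleftrightarrow\qquad m_2(u_k)\to m_2(1).
$$

\noindent 2. Every normalized and centered $u\in H^1(\nu)$ with $m_4(u)\le\alpha$ satisfies
$$
\big\||u|-1\big\|_{H^1(\nu)}\le a_\alpha\Big(\delta_*^{\frac12}(u)+\delta_*(u)\Big)^{\frac12},\qquad a_\alpha=\big(56\sqrt\alpha+9\big)^{\frac12}.
$$

\noindent 3. In every dimension there are positive, normalized, and centered $u_k\in H^1(\nu)$ for which $\delta_*(u_k)\to0$ and $\|u_k\|_{H^1(\nu)}\to\infty$.
\end{theorem}

The next statement concerns the rates. Its first part is \cite[Theorem 1.2]{Indrei}, included for completeness. The second part addresses a question in \cite[Section 3.2.3]{BDS3} about the exponent in Theorem \ref{main}.

\begin{theorem}\label{rates}
Fix $n\ge1$.

\noindent 1. There is no function $\omega$ with $\omega(t)=o(t)$ as $t\to0^+$ such that
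$$
\inf_{a,c}\int|u-ce^{a\cdot x}|^2d\nu\le\omega(\delta_*(u))
$$
for all normalized and centered $u\in H^1(\nu)$.

\noindent 2. If $\alpha>m_4(1)$, there are normalized and centered $u_k\in H^1(\nu)$ with $m_4(u_k)\le\alpha$ and $\delta_*(u_k)\to0$ such that, for every $\beta>\frac14$,
$$
\delta_*(u_k)^{-\beta}\,\big\||u_k|-1\big\|_{H^1(\nu)}\to\infty.
$$
\end{theorem}

It is convenient to use the standard Gaussian measure $d\gamma=\varphi\,dx$, where $\varphi(x)=(2\pi)^{-\frac n2}e^{-|x|^2/2}$. The LSI then reads
\begin{equation}\label{LSI}
\Ent(w^2):=\int w^2\ln w^2d\gamma-\Big(\int w^2d\gamma\Big)\ln\int w^2d\gamma\le2\int|\nabla w|^2d\gamma,\qquad w\in H^1(\gamma).
\end{equation}
Given a normalized $u\in H^1(\nu)$, set
$$
v(x)=|u|\Big(\frac{x}{\sqrt{2\pi}}\Big),\qquad d\mu=v^2d\gamma,
$$
$$
\I=4\int|\nabla v|^2d\gamma,\qquad \E=\int v^2\ln v^2d\gamma,\qquad \delta=\frac12\I-\E,\qquad M_q=\int|x|^qd\mu.
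$$
Then $\mu$ is a probability measure, with mean zero exactly when $u$ is centered. Since $|\nabla|u||=|\nabla u|$ a.e.,
\begin{equation}\label{dict}
\I=\frac2\pi\int|\nabla u|^2d\nu,\qquad \delta=\delta_*(u),\qquad M_q=(2\pi)^{\frac q2}m_q(u).
\end{equation}
In particular $M_2-n=2\pi\big(m_2(u)-m_2(1)\big)$. Parts 1 and 2 of Theorem \ref{main} come from the following two bounds.

\begin{lemma}\label{key}
Let $u\in H^1(\nu)$ be normalized. Then $M_2<\infty$ and
\begin{equation}\label{dilate}
\big|\I-(M_2-n)\big|\le2\sqrt{2n\delta}+2\delta.
\end{equation}
If in addition $u$ is centered and $M_4<\infty$, then
\begin{equation}\label{split}
M_2-n\le2\sqrt{2M_4\,\delta}.
\end{equation}
\end{lemma}

Inequality \eqref{dilate} is a known consequence of the LSI applied to dilations. The scale invariant LSI goes back to Stam \cite{Stam} and Weissler \cite{Weissler}, and it was used for stability in \cite{BGRS,DT,ELS}. The first part of Theorem \ref{main} is obtained from estimates of this kind in \cite{Indrei}, by way of \cite{IK}, and again in \cite[Section 2.3]{BDS3}. We claim no novelty for that part.

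The difficulty is in the second part, where the second moment has to be bounded from above by the deficit. In \cite{Indrei}, the Cauchy--Schwarz inequality bounds $M_2-n$ by the $L^2$ distance from $|u|$ to $1$. That distance is then controlled by \eqref{L2}, together with a reduction to centered functions. Inequality \eqref{L2} is a substantial theorem: it is obtained in \cite{DEFFL} from stability for the Sobolev inequality with sharp dependence on the dimension, and a second proof is given in \cite{DEFFL2}. Stronger $H^1$ estimates are available by semigroup methods if $\mu$ satisfies a Poincar\'e inequality \cite{FIL} or has a Gaussian moment \cite{BDS2}, but a fourth moment bound implies neither condition.

Our simplification is a direct proof of \eqref{split}, which makes \eqref{L2} unnecessary. Applying the LSI to $v\cos\theta$ and $v\sin\theta$, with $\theta$ affine, and adding the results gives
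\begin{equation}\label{sine}
\Var_\mu\big(\sin(\xi\cdot x)\big)\le|\xi|^2+2\delta\qquad\text{for all }\xi\in\R^n.
\end{equation}
A Taylor bound for the sine turns this into \eqref{split}. The splitting is the IMS localization formula \cite[Section 3.1]{CFKS}. The entropy inequality \eqref{two} that it produces is a two-point case of the Bayesian Cram\'er--Rao bound of Aras, Lee, Pananjady, and Courtade \cite[Theorem 1]{ALPC}, which extends a result of Efroimovich. We have not found \eqref{sine}, or its use for stability, in the literature.

For the third part, \cite{Indrei} combines optimal transport with an instability result of Kim \cite{Kim}. We compute instead with mixtures of two Gaussians, whose small deficit was observed by Eldan, Lehec, and Shenfeld \cite[Theorem 4 and Proposition 5]{ELS}. The same mixtures give the second part of Theorem \ref{rates}. Of all the results mentioned here, only \eqref{LSI} is used without proof.

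\section{Proofs}

\begin{proof}[Proof of Lemma \ref{key}]
\emph{Dilation.} Put $g=v\sqrt\varphi$ and $\J=4\int|\nabla g|^2dx$. Since $\sqrt\varphi\,\nabla v=\nabla g+\frac x2g$, expanding the square and integrating by parts gives
$$
\J+\int|x|^2g^2dx=4\int|\nabla v|^2d\gamma+2n\int v^2d\gamma
$$
when $v\in C_c^\infty$, and by density when $v\in H^1(\gamma)$. Hence $v\in H^1(\gamma)$ if and only if $g\in H^1(\R^n)$ and $|x|g\in L^2(\R^n)$. For our normalized $v$ we have $0<\J<\infty$, $M_2<\infty$, and
$$
\I=\J+M_2-2n,\qquad \E=\int g^2\ln g^2dx+\frac12M_2+\frac n2\ln(2\pi).
$$
Therefore
$$
2\delta=\J-2\int g^2\ln g^2dx-2n-n\ln(2\pi).
$$
Replacing $g$ by $t^{n/2}g(tx)$ preserves the normalization, multiplies $\J$ by $t^2$, and adds $n\ln t$ to $\int g^2\ln g^2dx$. The new deficit is non-negative by \eqref{LSI}, so $2\delta\ge(1-t^2)\J+2n\ln t$ for every $t>0$. With $t=\sqrt{n/\J}$ and $\ln t\ge1-1/t$, this gives
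$$
2\delta\ge\J-n+2n\Big(1-\sqrt{\J/n}\Big)=\big(\sqrt\J-\sqrt n\big)^2.
$$
Thus $|\J-n|\le\sqrt{2\delta}\,(2\sqrt n+\sqrt{2\delta})$, which is \eqref{dilate} because $\J-n=\I-(M_2-n)$.

\medskip
\noindent\emph{Splitting.} Fix $\xi\in\R^n$ and let
$$
y=\xi\cdot x,\qquad \theta=\frac\pi4-\frac y2,\qquad \rho=\cos^2\theta=\frac{1+\sin y}2.
$$
The functions $v_1=v\cos\theta$ and $v_2=v\sin\theta$ lie in $H^1(\gamma)$, and
$$
v_1^2=\rho v^2,\qquad v_2^2=(1-\rho)v^2,\qquad |\nabla v_1|^2+|\nabla v_2|^2=|\nabla v|^2+\frac{|\xi|^2}4v^2.
$$
With $h(t)=t\ln t+(1-t)\ln(1-t)$ on $[0,1]$, the first two identities give
$$
\Ent(v_1^2)+\Ent(v_2^2)=\E+\int h(\rho)\,d\mu-h\Big(\int\rho\,d\mu\Big).
$$
By \eqref{LSI} and the third identity, the left side is at most $\frac12\I+\frac12|\xi|^2$. Hence
\begin{equation}\label{two}
\int h(\rho)\,d\mu-h\Big(\int\rho\,d\mu\Big)\le\delta+\frac{|\xi|^2}2.
\end{equation}
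Since $h''(t)=\frac1{t(1-t)}\ge4$, Jensen's inequality for the convex function $h(t)-2t^2$ shows that the left side of \eqref{two} is at least $2\Var_\mu(\rho)=\frac12\Var_\mu(\sin y)$. This proves \eqref{sine}.

Now assume that $u$ is centered, so that $\int y\,d\mu=0$, and let $c=\int\sin y\,d\mu$. Integrating $(\sin y-c)^2\ge2y(\sin y-c)-y^2$ and using $y\sin y\ge y^2-\frac16y^4$, we obtain from \eqref{sine}
\begin{equation}\label{taylor}
\int\Big(y^2-\frac{y^4}3\Big)d\mu\le\int\big(2y\sin y-y^2\big)d\mu\le|\xi|^2+2\delta.
\end{equation}
Average over a Gaussian vector $\xi$ with mean zero and covariance $s\,\mathrm{Id}$, where $s>0$. The averages of $y^2$, $y^4$, and $|\xi|^2$ are $s|x|^2$, $3s^2|x|^4$, and $sn$. So $sM_2-s^2M_4\le sn+2\delta$, that is,
$$
M_2-n\le sM_4+\frac{2\delta}s.
$$
The infimum over $s>0$ gives \eqref{split}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
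For normalized $u$, the inequality $v^2\ln v^2\ge2(v^2-v)$ and \eqref{LSI} give
$$
\int(v-1)^2d\gamma=2\int(v^2-v)\,d\gamma\le\E\le\frac12\I.
$$
In view of \eqref{dict},
\begin{equation}\label{norm}
\frac\pi2\,\I\le\big\||u|-1\big\|_{H^1(\nu)}^2\le\frac{\pi+1}2\,\I.
\end{equation}

\noindent 1. By \eqref{norm}, $|u_k|\to1$ in $H^1(\nu)$ if and only if $\I\to0$ along the sequence. Since $\delta\to0$, \eqref{dilate} shows that this happens if and only if $M_2\to n$.

\medskip
\noindent 2. Adding \eqref{dilate} and \eqref{split} already bounds $\I$ by $2\sqrt{2\delta}\,(\sqrt{M_4}+\sqrt n)+2\delta$. To remove $n$ from the constant, note that $\sqrt n\le\sqrt{M_2}+\sqrt{(n-M_2)_+}$, whence
$$
2\sqrt{2n\delta}\le2\sqrt{2M_2\delta}+(n-M_2)_++2\delta.
$$
Thus \eqref{dilate} implies
\begin{equation}\label{free}
\I\le(M_2-n)_++2\sqrt{2M_2\delta}+4\delta.
\end{equation}
Now use \eqref{split}, together with $\sqrt{M_2}\le M_4^{1/4}\le\frac12(1+\sqrt{M_4})$ and $\sqrt{M_4}\le2\pi\sqrt\alpha$, to get
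$$
\I\le\sqrt2\,\big(6\pi\sqrt\alpha+1\big)\sqrt\delta+4\delta.
$$
By \eqref{norm}, $\||u|-1\|_{H^1(\nu)}^2\le(56\sqrt\alpha+3)\sqrt\delta+9\delta$, and the claim follows.

\medskip
\noindent 3. For $0<\varepsilon<1$ and $R>0$, let
$$
p_1=1-\varepsilon,\qquad p_2=\varepsilon,\qquad b_1=-\varepsilon Re_1,\qquad b_2=(1-\varepsilon)Re_1,
$$
where $e_1$ is a unit vector, and define
\begin{equation}\label{mix}
v^2=f=p_1f_1+p_2f_2,\qquad f_i(x)=e^{b_i\cdot x-|b_i|^2/2}.
\end{equation}
The measure $f_i\,d\gamma$ is the translate of $\gamma$ by $b_i$, and $p_1b_1+p_2b_2=0$. So $u(x)=v(\sqrt{2\pi}\,x)$ is positive, normalized, and centered. Put
$$
V=\sum_ip_i|b_i|^2=\varepsilon(1-\varepsilon)R^2,\qquad S=-\sum_ip_i\ln p_i.
$$
The Cauchy--Schwarz inequality gives $|\nabla f|^2\le f\sum_ip_i|b_i|^2f_i$, so $\I=\int|\nabla f|^2/f\,d\gamma\le V$. In particular $u\in H^1(\nu)$. Since $f\ge p_if_i$,
$$
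\E\ge\sum_ip_i\int f_i\ln(p_if_i)\,d\gamma=\frac V2-S.
$$
Consequently
\begin{equation}\label{mixbounds}
\delta\le S,\qquad \I\ge2\E\ge V-2S.
\end{equation}
Take $R=1/\varepsilon$ and let $\varepsilon\to0$. Then $S\to0$ and $V\to\infty$, so $\delta_*(u)\to0$ and $\int|\nabla u|^2d\nu\to\infty$.
\end{proof}

\begin{remark}
The same proof works with any finite moment of order $q\in(2,4]$. In \eqref{taylor}, use $y\sin y\ge y^2-2|y|^q$. The average of $|y|^q$ over $\xi$ is at most $3s^{q/2}|x|^q$, so $s(M_2-n)\le2\delta+12s^{q/2}M_q$. Choose $s=(\delta/M_q)^{2/q}$, or let $s\to0$ if $\delta=0$. Then \eqref{free} gives, for normalized and centered $u\in H^1(\nu)$,
$$
\I\le14M_q^{\frac2q}\delta^{1-\frac2q}+2\sqrt{2M_2\delta}+4\delta.
$$
\end{remark}

\begin{proof}[Proof of Theorem \ref{rates}]
\noindent 1. As in \cite{Indrei}, we test on Gaussians. Let $v=s^{-n/2}e^{(1-s^{-2})|x|^2/4}$, so that $\mu$ has mean zero and covariance $s^2\,\mathrm{Id}$. Then $\I=n(s-s^{-1})^2$ and $\E=\frac n2(s^2-1)-n\ln s$, whence
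$$
\delta=\frac n2(s^{-2}-1)+n\ln s\sim n(s-1)^2\qquad\text{as }s\to1.
$$
The functions $ce^{a\cdot x}$ are the multiples of the unit vectors $w_b=e^{b\cdot x/2-|b|^2/4}$ of $L^2(\gamma)$, and
$$
\int vw_b\,d\gamma=\Big(\frac{2s}{1+s^2}\Big)^{\frac n2}e^{-\frac{|b|^2}{4(1+s^2)}}.
$$
For $u(x)=v(\sqrt{2\pi}\,x)$ it follows that
$$
\inf_{a,c}\int|u-ce^{a\cdot x}|^2d\nu=1-\sup_b\Big(\int vw_b\,d\gamma\Big)^2=1-\Big(\frac{2s}{1+s^2}\Big)^n\sim\frac n2(s-1)^2.
$$
This is asymptotic to $\frac12\delta_*(u)$, so it is not $o(\delta_*(u))$.

\medskip
\noindent 2. In \eqref{mix}, take $R=r\varepsilon^{-1/4}$ with $r>0$ fixed, and let $\varepsilon\to0$. Then $V\sim r^2\sqrt\varepsilon$, $S\sim\varepsilon\ln(1/\varepsilon)$, and
$$
M_4=n(n+2)+2(n+2)V+\sum_ip_i|b_i|^4\longrightarrow n(n+2)+r^4.
$$
Since $4\pi^2\alpha>4\pi^2m_4(1)=n(n+2)$, we may choose $r$ so that $m_4(u)\le\alpha$ for all small $\varepsilon$. For such $\varepsilon$, after decreasing it if necessary, \eqref{norm} and \eqref{mixbounds} give
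$$
\big\||u|-1\big\|_{H^1(\nu)}\ge r\varepsilon^{\frac14},\qquad \delta_*(u)\le2\varepsilon\ln(1/\varepsilon).
$$
Also $\delta_*(u)>0$, by the second part of Theorem \ref{main}. The conclusion follows for every $\beta>\frac14$.
\end{proof}

\end{document}
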